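# Exponential Lasso under oracle tuning: the exact cost of heavy-tailed noise and outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Exponential Lasso combines a bounded loss with an $\ell_1$ penalty and has two tuning parameters. We ask how accurate it can be when an oracle chooses both. For Gaussian designs we give upper and lower bounds of the same form for every noise vector. They involve an effective noise level that grows with the $\ell_1$ norm of the signal. For unimodal noise with tail index $\alpha<2$ we find the exact asymptotic error, constant included. It exceeds the usual sparse rate by a factor of order $(\|\beta^*\|_1\sqrt{\log p/n})^{(2-\alpha)/(2+\alpha)}$. With Cauchy noise and $s$ coefficients equal to $\pm1$, some tuning is consistent if and only if $s=o((n/\log p)^{4/5})$. Under any noise law with infinite variance, the worst-case error over signals is asymptotically that of the classical Lasso. The results also hold for Tukey's biweight, and a version of the lower bound applies to paths computed by the Majorization–Minimization algorithm.

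## 1. Introduction

When predictors outnumber observations, sparse linear models are commonly fitted by the Lasso [14]. Its error scales with the root mean square of the noise, which can be very large under heavy tails or outliers. A popular remedy is to keep the penalty and use a bounded loss [13]. The Exponential Lasso of Mai [11] minimizes

$$
F(\beta)=\frac1n\sum_{i=1}^n\frac1\tau\Big(1-e^{-\tau(y_i-x_i^\top\beta)^2/2}\Big)+\lambda\|\beta\|_1 .\tag{1}
$$

Residuals much larger than $\tau^{-1/2}$ receive almost no weight, and the classical Lasso is the limit $\tau\to0$.

Existing guarantees for such estimators restrict either the solution or the signal. Mai [11] and Loh [10] treat solutions that lie in a small ball around the true vector $\beta^*$. Mei, Bai and Montanari [12] constrain the parameter to a bounded set. Beyhum and Portier [4] treat the unconstrained global minimizer and obtain the usual rate when $\|\beta^*\|_1\sqrt{\log(np)/n}\to0$. For coefficients of unit size, this excludes all sparsity levels between $\sqrt{n/\log p}$ and $n/\log p$. Hammouda, Ndaoud and Seghouane [8] prove optimal bounds for the same loss when $n>p$ and there is no penalty.

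Difficulties at one value of $\tau$ do not settle the matter, because $\tau$ can be changed together with $\lambda$. Their joint choice is left open in [11]. We ask what the best possible choice achieves. To this end we study the *oracle error*

$$
\mathcal E=\inf\big\{\|\widehat\beta-\beta^*\|_2:\ \lambda>0,\ \tau>0,\ \widehat\beta\text{ a global minimizer of (1)}\big\}.
$$

No tuning rule, including cross-validation, can do better.

Our first theorem bounds $\mathcal E$ from both sides for an arbitrary noise vector. The second gives its exact value under heavy tails. For example, with standard Cauchy noise and $s\gg\sqrt{n/\log p}$ coefficients equal to $\pm1$,

$$
\mathcal E=(1+o_P(1))\,\pi^{-1/3}s^{5/6}\Big(\frac{2\log(p/s)}{n}\Big)^{2/3}.
$$

The Huber Lasso has error $O_P(\sqrt{s\log p/n})$ in the same model [6]. The bounded loss is therefore worse by a polynomial factor, however it is tuned.

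The closest lower bounds we know are those of Bellec [3] for penalized least squares. They hold for data-driven $\lambda$ and rest on a *noise barrier* and a *large signal bias*. Our Proposition 1 adapts these two ideas to stationary points of (1). Agiropoulos [1] studies infinite-variance noise for convex losses with $p$ proportional to $n$. For a bounded loss, the additional task is to decide when a global minimizer gains by fitting observations that the loss was meant to discard. We do this with the $\ell_1$ quotient property of Gaussian matrices [17, 7] and two estimates of the largest possible gain.

Section 2 presents the model and the main results. Section 3 treats the Majorization–Minimization (MM) algorithm, and Section 4 concludes. The proofs are in Appendix A.

## 2. Model and method

### 2.1 Robust Lasso with two free parameters

We observe $y=X\beta^*+\varepsilon$, where $X$ is $n\times p$ and $\beta^*$ is deterministic with support $S$ of size $s$. Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one. Write $\|w\|_n=\|w\|_2/\sqrt n$ for $w\in\mathbb R^n$, and put

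$$
t=\sqrt{2\log(p/s)},\qquad r=t\sqrt{\frac sn},\qquad b=\frac{t\,\|\beta^*\|_1}{\sqrt n}.
$$

Thus $r$ is the usual sparse rate at unit noise level, and $b$ measures the size of the signal.

### 2.2 The effective noise level

Define

$$
U(m)=\frac1n\sum_{i=1}^n\varepsilon_i^2\,\mathbf 1\{|\varepsilon_i|\le m\},\qquad
\nu(b)=\max\big\{v\ge0:\ v^2\le U(\sqrt{bv})\big\}.
$$

The function $U$ is nondecreasing and right-continuous, so the maximum exists. With $M=\sqrt{b\nu(b)}$,

$$
U(M)=\nu(b)^2,\qquad U(m)\le m^4/b^2\ \text{ for all }m\ge M,\qquad \nu(b)\le\min(b,\|\varepsilon\|_n).\tag{2}
$$

**Some intuition.** Write $\lambda=vt/\sqrt n$, so that shrinkage causes an error of about $\lambda\sqrt s=vr$. Since $F(0)\le1/\tau$, an accurate minimizer requires $\lambda\|\beta^*\|_1\lesssim1/\tau$. The loss must therefore be nearly quadratic up to $\sqrt{bv}$, and it retains all errors below that level. The penalty must dominate these errors, which requires $v^2\gtrsim U(\sqrt{bv})$. Raising $\lambda$ thus admits more noise, which calls for a still larger $\lambda$. The results below show that the largest fixed point of this feedback is the relevant one.

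### 2.3 Statistical guarantees

**Assumption 1** (Design and sparsity). For some constants $\gamma,c_0>0$:

- a) the entries of $X$ are independent $N(0,1)$ variables;
- b) $s\to\infty$, $s(\log p)^5=o(n)$ and $p\ge n^{1+\gamma}$;
- c) $\min_{j\in S}|\beta_j^*|\ge c_0\|\beta^*\|_1/s$.

**Assumption 2** (Noise). The vector $\varepsilon$ is deterministic, or random and independent of $X$.

Both assumptions are in force throughout. Conditions a) and c) hold in the simulations of [11] with independent predictors. Assumption 2 requires no symmetry, no moments and no independence between the errors.

**Theorem 1** (Arbitrary noise). *There are constants $c,C,\delta_0>0$, depending only on $\gamma$, with the following property. Let $a>0$, possibly depending on $n$ and $\varepsilon$, be such that at most $\delta_0n$ of the $|\varepsilon_i|$ exceed $a$. Then, with high probability,*

$$
\tfrac12\,\nu(cb)\,r\ \le\ \mathcal E\ \le\ C\big(a+\nu(Cb)\big)\,r .
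$$

The next theorem covers the Cauchy law, Student laws with fewer than two degrees of freedom, and non-Gaussian symmetric stable laws.

**Theorem 2** (Exact error under heavy tails). *Let the $\varepsilon_i$ be i.i.d. Suppose that $|\varepsilon_1|$ has a fixed nonincreasing density $f$ on $(0,\infty)$, with $f(x)\sim c_fx^{-1-\alpha}$ as $x\to\infty$, where $c_f>0$ and $0<\alpha<2$. Put*

$$
A=\frac{c_f}{2}\,\Gamma\Big(1-\frac\alpha2\Big),\qquad \nu_*=A^{\frac2{2+\alpha}}\,b^{\frac{2-\alpha}{2+\alpha}} .
$$

*If $b\to\infty$ and $b=o(n^{1/2+1/\alpha})$, then*

$$
\mathcal E=(1+o_P(1))\,\nu_*\,r .
$$

The proof shows that this error is attained with

$$
\tau=(1+o(1))(Ab^2)^{-2/(2+\alpha)},\qquad \lambda=\frac{1+o(1)}{\tau\|\beta^*\|_1}.
$$

For standard Cauchy noise, $A=\pi^{-1/2}$ and $\nu_*=(b/\pi)^{1/3}$.

**Corollary 1** (Consistency). *Let the noise be as in Theorem 2, and let the nonzero coefficients be $\pm1$. Then $\mathcal E\to0$ in probability if and only if*

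$$
s=o\big((n/\log p)^{4/(6-\alpha)}\big).
$$

**Corollary 2** (Comparison with the classical Lasso). *Let the $\varepsilon_i$ be i.i.d. with a fixed law.*

- *(i) If $\mathbb E\varepsilon_1^2<\infty$, then $\mathcal E=O_P(r)$ for every sequence of signals.*
- *(ii) If $\mathbb E\varepsilon_1^2=\infty$, then $\mathcal E\le(1+o_P(1))\|\varepsilon\|_nr$. If also $b\|\varepsilon\|_n/\|\varepsilon\|_\infty^2\to\infty$ in probability, then both $\mathcal E$ and the oracle error of the classical Lasso equal $(1+o_P(1))\|\varepsilon\|_nr$.*

The Exponential Lasso thus attains the rate $r$ for all signals exactly when the noise has finite variance. For the laws of Theorem 2, the last condition in (ii) holds when $b\gg n^{1/2+1/\alpha}$, so the corollary takes over where the theorem stops.

**Corollary 3** (Outliers). *Take $N(0,1)$ errors and replace $k\le\delta_0n/2$ of them by values independent of $X$. With high probability $\mathcal E\le C'(1+kb/n)r$, where $C'$ depends only on $\gamma$. If the replaced values all equal $cb\sqrt{k/n}$, with $c$ from Theorem 1, then $\mathcal E\ge ckbr/(2n)$ with high probability.*

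**Other losses.** All results, including Theorem 3 below, also hold for Tukey's biweight $\tau^{-1}\{1-(1-\tau x^2/6)_+^3\}$. The constant in Theorem 2 becomes $A=c_f\int_0^{\sqrt6}x^{1-\alpha}(1-x^2/6)^4\,dx$. The appendix treats both losses together.

## 3. Majorization–Minimization algorithm

The MM algorithm of [11] solves a sequence of weighted Lasso problems and never increases $F$. Its output need not be a global minimizer, so it might avoid the lower bounds above.

Suppose that it starts at zero. Then every iterate satisfies $F\le1/\tau$. The same holds along a path that starts at zero and uses warm starts over decreasing values of $\lambda$, because decreasing $\lambda$ does not increase $F$. The next theorem covers every stationary point reached in this way.

**Theorem 3** (Computed solutions). *In the setting of Theorem 2, fix $\tau_0>0$ and $\eta\in(0,1)$. There is $c'>0$ such that the following holds with high probability. For all $\lambda>0$ and $\tau\le\tau_0$, every stationary point $\beta$ of (1) with $F(\beta)\le1/\tau$ satisfies*

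$$
\|\beta-\beta^*\|_2\ge\min\Big\{(1-\eta)\nu_*r,\ \frac{c'}{\sqrt{\log p}}\Big\}.
$$

Better solutions exist at higher values of the objective. In agreement with the local theory of [10], Proposition 3 gives a tuning and a local minimizer with error $O(ar)$ for every $b$. In the setting of Theorem 2, this local minimizer beats every global minimizer, at every tuning, by a factor tending to infinity.

## 4. Discussion and conclusion

Joint tuning of $\lambda$ and $\tau$ cannot make the Exponential Lasso robust uniformly over sparse signals. As the signal grows, the best value of $\tau$ admits more of the noise, until the error reaches that of the classical Lasso. This supports initializing at a convex robust estimator, as proposed in [10]. It also shows that keeping the run with the smallest objective among several starts can discard the most accurate solution.

Our results are asymptotic and concern isotropic Gaussian designs with noise independent of the design. They do not cover leverage points or outliers chosen after seeing $X$. Theorem 3 does not cover initial values with $F>1/\tau$, which the ordinary Lasso initialization suggested in [11] may produce.

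## Appendix A. Proofs

### A.1 Notation and Gaussian facts

Put $L=\log p$, so that $t^2\asymp L$. The constants $c,C$ depend only on $\gamma$, and also on $f$ in A.5. By conditioning, we treat $\varepsilon$ as deterministic until a noise law is specified. The probability bounds are uniform in $\varepsilon$.

We reparametrize by $T=\tau^{-1/2}$ and $z=\sqrt n\lambda/t$. Then $\lambda\sqrt s=zr$ and $\lambda\|\beta^*\|_1=zb$. The loss is $\ell(x)=T^2\rho(x/T)$, where $\rho(x)=1-e^{-x^2/2}$ or $\rho(x)=1-(1-x^2/6)_+^3$. Let $\psi=\ell'$, acting coordinatewise, and let $\mathcal L(w)=n^{-1}\sum_i\ell(w_i)$.

We use only two properties of the loss.

**(R1)** The function $\rho$ is even and $C^2$, with $\rho(0)=0$, $\rho(\infty)=1$, $\rho''(0)=1$ and $|\rho''|\le1$. On $(0,\infty)$, the ratio $\rho'(x)/x$ is nonincreasing and $0\le\rho'(x)\le\min(x,1,C/x^2)$. Also $\rho'(1)\ge3/5$.

**(R2)** The curve $T\mapsto\psi(\varepsilon)/\|\psi(\varepsilon)\|_2$, where defined, has length at most $Cn^2$.

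For the exponential loss, each nonzero squared coordinate of this curve is log-concave in $\tau$, so each coordinate has variation at most $2$. For the biweight, each squared coordinate is a ratio of quartics in $\tau$ on each of at most $n$ intervals, so each coordinate has variation $O(n)$. This proves (R2).

Define

$$
\sigma_T=\|\psi(\varepsilon)\|_n,\qquad \Lambda_T=\sup_{u\ne0}\frac{\mathcal L(\varepsilon)-\mathcal L(\varepsilon-u)}{\|u\|_n}.
$$

By (R1), $\sigma_T$ is nondecreasing in $T$, and

$$
\ell(x)-\ell(x-u)\le\min(|x|,T)\,|u|,\qquad
\tfrac35\sqrt{U(T)}\le\sigma_T\le\Lambda_T\le\min(T,\|\varepsilon\|_n).\tag{3}
$$

For a candidate $\beta$, write $\Delta=\beta-\beta^*$, $u=X\Delta$ and $R=\|\Delta\|_2$. Stationarity means

$$
X^\top\psi(\varepsilon-u)/\sqrt n=zt\,\zeta\quad\text{for some }\zeta\in\partial\|\beta\|_1.\tag{4}
$$

Global minimizers exist, are stationary, and satisfy $F\le F(0)\le T^2$.

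The singular values of an $n\times k$ Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [5]. A union bound shows that, with high probability, for all $k$ and all $k$-sparse $v$,

$$
\big|\|Xv\|_n-\|v\|_2\big|\le C\sqrt{kL/n}\,\|v\|_2.\tag{5}
$$

Splitting an arbitrary $v$ into blocks of $\lfloor n/L\rfloor$ coordinates, in order of magnitude, gives

$$
\|Xv\|_n\le C\big(\|v\|_2+t\|v\|_1/\sqrt n\big).\tag{6}
$$

Let $D_x(d)=\|(|d|-x)_+\|_2$. Take $d=X^\top h/\sqrt n$ and let $v$ be its soft-thresholding at level $x$. Then $\langle d,v\rangle=\|v\|_2^2+x\|v\|_1$, so (6) yields

$$
D_x(X^\top h/\sqrt n)\le C\sqrt n\,\|h\|_n\qquad\text{whenever }x\ge Ct\|h\|_n.\tag{7}
$$

The quotient property ([17]; [7, Chapter 11]) states the following for $p\ge2n$. With probability at least $1-e^{-cn}$, every $w\in\mathbb R^n$ equals $Xv$ for some $v$ with $\|v\|_1\le C\|w\|_2/\sqrt{\log(ep/n)}$. Since $\log(p/n)\asymp t^2$, this reads

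$$
Xv=w,\qquad\lambda\|v\|_1\le Cz\|w\|_n.\tag{8}
$$

Finally, almost surely no $n+1$ signed columns of $X$ with distinct indices lie in an affine hyperplane. As in [15], (4) then shows that every stationary point has at most $n$ nonzero entries. By (5), every stationary point satisfies

$$
\|u\|_n\le C\sqrt L\,R.\tag{9}
$$

### A.2 Lower bounds for all tunings

**Proposition 1.** *Fix $\eta\in(0,1)$ and $K\ge1$. With high probability, for all $(z,T)$ and all stationary points with $R\le rb$:*

- *(i) $R\ge(1-\eta)\sigma_Tr$;*
- *(ii) if $R\le K\sigma_Tr$, then $z\ge(1-\eta)\sigma_T$.*

**Proof.** We may assume that $\sigma:=\sigma_T>0$ and $R\le K\sigma r$.

*Step A — Estimates uniform in $T$.* Put

$$
g=X^\top\psi(\varepsilon)/\|\psi(\varepsilon)\|_2,\qquad v_0=\operatorname{sign}(\beta^*)/\sqrt s,\qquad t'=\sqrt{2\log\big(p/(sL^4)\big)}.
$$

Then $t'=(1-o(1))t$, and $g\sim N(0,I_p)$ for each fixed $T$. For $x\ge1$ we have $\mathbb ED_x(g)^2\asymp px^{-3}e^{-x^2/2}$. This is of order $sL^{5/2}$ at both $x=t'$ and $x=t'-4/t$.

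The functions $D_x$ and $\langle\cdot,v_0\rangle$ are 1-Lipschitz. By (R2), the curve has a $1/p$-net of size at most $p^4$. By (5), passing to a net point moves $g$ by at most $1$. Gaussian concentration therefore gives, simultaneously for all $T$,

$$
D_{t'}(g)\ge c\sqrt s\,L^{5/4},\qquad D_{t'-4/t}(g)\le C\sqrt s\,L^{5/4},\qquad|\langle g,v_0\rangle|\le C\sqrt L.\tag{10}
$$

*Step B — The penalty dominates the noise.* Let $h=\psi(\varepsilon-u)-\psi(\varepsilon)$ and $d=X^\top h/\sqrt n$. Equation (4) becomes $\sigma g+d=zt\zeta$. By (9),

$$
\|h\|_n\le\|u\|_n\le CK\sqrt L\,\sigma r=o(\sigma/t^2).
$$

Thus (7) gives

$$
D_{\sigma/t}(d)\le CK\sigma\sqrt s\,L.\tag{11}
$$

If $zt<\sigma(t'-1/t)$, then $\sigma(|g_j|-t')\le|d_j|-\sigma/t$ for all $j$. Hence $\sigma D_{t'}(g)\le D_{\sigma/t}(d)$, which contradicts (10) and (11) for large $n$. So $zt\ge\sigma(t'-1/t)$, proving (ii).

*Step C — The solution is sparse.* If $\beta_j\ne0$, then $|\sigma g_j+d_j|=zt$. So either $|d_j|\ge2\sigma/t$ or $|g_j|\ge t'-3/t$. The number of such indices is at most

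$$
t^2D_{\sigma/t}(d)^2/\sigma^2+t^2D_{t'-4/t}(g)^2=O(sL^{7/2})=o(n/L).
$$

By (5), $\|u\|_n=(1+o(1))R$.

*Step D — Shrinkage.* We have $R\le rb=r^2\|\beta^*\|_1/\sqrt s$. By Assumption 1c), at most $r^4s/c_0^2=o(s)$ indices in $S$ have $\operatorname{sign}\beta_j\ne\operatorname{sign}\beta_j^*$. Hence $\langle\zeta,v_0\rangle\ge(1-o(1))\sqrt s$. Taking the inner product of (4) with $v_0/\sqrt n$ gives

$$
(1-o(1))zr\le C\sigma\sqrt{L/n}+\|Xv_0\|_n\|h\|_n\le o(\sigma r)+(1+o(1))R,
$$

where we used $s\to\infty$. Together with Step B, this proves (i). ∎

**Proposition 2.** *There is $C_0\ge1$ such that, with high probability, for all $(z,T)$ and all stationary points with $F\le T^2$ and $R\le rb$:*

- *(i) $(1-r^2)zb\le T^2$;*
- *(ii) $\sigma_T\le C_0(\sqrt L\,R+T^2/b)$;*
- *(iii) if $\beta$ is a global minimizer, then $\sqrt{U(m)}\le C_0(\sqrt L\,R+m^2/b)$ for every $m\ge T$.*

**Proof.** Point (i): We have $\lambda\|\beta\|_1\le T^2$ and $\|\beta\|_1\ge\|\beta^*\|_1-\sqrt sR\ge(1-r^2)\|\beta^*\|_1$.

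Point (ii): Let $w=\varepsilon-u$, and write $\psi(w)=Xv$ as in (8). By (4),

$$
\|\psi(w)\|_n^2\le\lambda\|v\|_1\le Cz\|\psi(w)\|_n.
$$

Hence $\sigma_T\le\|u\|_n+Cz$. Now use (9) and (i).

Point (iii): Let $J=\{i:|\varepsilon_i|\le m,\ |w_i|\le2m\}$, and let $w_J$ be $w$ with the other coordinates set to zero. Write $w_J=Xv$ as in (8). Replacing $\beta$ by $\beta+v$ sets the residuals in $J$ to zero and leaves the others unchanged. Global optimality gives

$$
\mathcal L(w_J)\le\lambda\|v\|_1\le Cz\|w_J\|_n.
$$

For $i\in J$ we have $\ell(w_i)\ge T^2\rho(w_i/m)\ge cT^2w_i^2/m^2$. Therefore $\|w_J\|_n\le Cm^2z/T^2\le Cm^2/b$.

If $|\varepsilon_i|\le m$ and $i\notin J$, then $|u_i|\ge m\ge|\varepsilon_i|$. It follows that $\sqrt{U(m)}\le\|u\|_n+\|w_J\|_n$, and (9) completes the proof. ∎

### A.3 An upper bound with sharp constant

The first lemma is a simple case of the uniform approximation of marginals studied by Bartl and Mendelson [2].

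**Lemma 1.** *Fix $\kappa\in(0,1/4)$ and put $\xi=C\sqrt\kappa$. With high probability, every $\Delta\ne0$ with $t\|\Delta\|_1/\sqrt n\le\kappa R$ satisfies, for all $J\subset\{1,\dots,n\}$ and $x>0$,*

$$
\big|\|u\|_n-R\big|\le\xi R,\qquad
\|u_J\|_n\le\Big(\xi+\big(\tfrac{3|J|}n\big)^{1/4}\Big)R,\qquad
\frac{\#\{i:|u_i|\le xR\}}n\le2x+\frac{\xi^2}{x^2}.
$$

**Proof.** Take $R=1$. Let $\varphi(w)$ be the quadratic Wasserstein distance between $N(0,1)$ and the empirical law of the coordinates of $w$. It suffices to prove $\varphi(u)\le\xi$. Under an optimal coupling, the three claims then follow from the triangle, Cauchy–Schwarz and Markov inequalities.

The function $\varphi$ is 1-Lipschitz for $\|\cdot\|_n$, and $\mathbb E\varphi(Xv)\to0$ for a fixed unit vector $v$. Let $k=\lceil\kappa n/t^2\rceil$. The $k$-sparse unit vectors have a $\sqrt\kappa$-net of size at most $(3p/\sqrt\kappa)^k\le e^{C\kappa n}$. By Gaussian concentration, $\varphi(Xv)\le C\sqrt\kappa$ on this net.

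Keeping the $k$ largest coordinates of $\Delta$ moves it by at most $\|\Delta\|_1/\sqrt k\le\sqrt\kappa$. So some net point $v$ has $\|\Delta-v\|_2\le3\sqrt\kappa$ and $t\|\Delta-v\|_1/\sqrt n\le3\sqrt\kappa$. Apply (6) to $\Delta-v$. ∎

**Proposition 3.** *For each $\eta\in(0,1]$ there is $\delta>0$ with the following property. Let $a,z,T>0$ be chosen independently of $X$, with*

$$
\#\{i:|\varepsilon_i|>a\}\le\delta n,\qquad a\le\delta\min(z,T),\qquad(1+\eta)\Lambda_T\le z\le2T,\qquad(1+\eta)zb\le T^2.
$$

*Then, with high probability, every global minimizer satisfies $R\le(1+\eta)zr$. Without the last condition, the same bound holds for the minimizers of $F$ on $\{R\le T\}$, and these are local minimizers of $F$.*

Taking $\eta=1$, $T=a/\delta$ and $z=2T$ gives the local minimizer mentioned in Section 3.

**Proof.** We take $\delta$ small in terms of $\eta$, and then $n$ large. The symbol $\omega$ denotes quantities that tend to zero with $\delta$, for fixed $\eta$. Assume $R>0$. Put $O=\{i:|\varepsilon_i|>a\}$ and $W=t\|\Delta\|_1/\sqrt n$.

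*Step A — A cone condition.* Let $X_O$ consist of the rows in $O$. For unit vectors $w,v$, the process $w^\top X_Ov$ has increments no larger in $L^2$ than those of $\langle g',w\rangle+\langle g,v\rangle$, where $g',g$ are independent standard Gaussian vectors. The Sudakov–Fernique inequality remains valid after a common deterministic shift [16]. Since $\mathbb ED_t(g)^2\le pe^{-t^2/2}=s$, it gives

$$
\mathbb E\sup_{\|v\|_2=1}\big(\|X_Ov\|_2-t\|v\|_1\big)\le\sqrt{|O|}+\mathbb ED_t(g)\le\sqrt{\delta n}+\sqrt s.
$$

By concentration, $\|u_O\|_n\le W+2\sqrt\delta R$ with high probability.

We now use $F(\beta)\le F(\beta^*)$. Apply the definition of $\Lambda_T$ on $O$, and (3) outside $O$:

$$
z(W-2rR)\le\lambda(\|\beta\|_1-\|\beta^*\|_1)\le\mathcal L(\varepsilon)-\mathcal L(\varepsilon-u)\le\Lambda_T\|u_O\|_n+a\|u\|_n.
$$

Dividing by $z$ and using (6),

$$
W-2rR\le\frac{W+2\sqrt\delta R}{1+\eta}+C\delta(W+R).
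$$

Hence $W\le C\sqrt\delta R/\eta$, and Lemma 1 applies with $\xi=\omega$.

*Step B — Localization.* The loss is bounded by $T^2$ and is $T$-Lipschitz. So $\mathcal L(\varepsilon)\le2\delta T^2$ and $\mathcal L(u)\le\mathcal L(\varepsilon-u)+2\delta T^2$. The penalty at $\beta^*$ exceeds that at $\beta$ by at most $\min(zb,2zrR)$. Using Lemma 1 with $x=\eta/32$, we obtain

$$
\Big(1-\frac\eta8\Big)\rho\Big(\frac{\eta R}{32T}\Big)\le\frac{\mathcal L(u)}{T^2}\le4\delta+\min\Big\{\frac{zb}{T^2},\frac{4rR}T\Big\}.
$$

If $(1+\eta)zb\le T^2$, the right side is at most $1-\eta/4$. Since $\rho(\infty)=1$, this bounds $R/T$ in terms of $\eta$ alone. For a minimizer on the ball, $R/T\le1$ is given.

In either case the right side is now at most $5\delta$ for large $n$. Thus $R\le C\sqrt\delta\,T/\eta<T$. In particular, $\beta$ is a local minimizer and satisfies (4).

*Step C — Curvature.* Let $J=O\cup\{i:|u_i|>\delta^{1/4}T\}$. By Step B, $|J|/n\le C\sqrt\delta/\eta^2$, so Lemma 1 gives $\|u_J\|_n\le\omega R$. For $i\notin J$, we have $\psi'\ge1-\omega$ between $\varepsilon_i$ and $\varepsilon_i-u_i$. Everywhere, $\psi'\ge-1$. Therefore

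$$
\tfrac1n\langle\psi(\varepsilon)-\psi(\varepsilon-u),u\rangle\ge(1-\omega)R^2.
$$

*Step D — The error.* By (4),

$$
\tfrac1n\langle\psi(\varepsilon-u),u\rangle=\lambda\langle\zeta,\Delta\rangle\ge\lambda\|\Delta_{S^c}\|_1-zrR.
$$

Also $X^\top\psi(\varepsilon)/\sqrt n=\sigma_Tg$ with $g\sim N(0,I_p)$, and $\sigma_T\le z$. Hence

$$
\tfrac1n\langle\psi(\varepsilon),u\rangle\le\lambda\|\Delta_{S^c}\|_1+\frac z{\sqrt n}\big(\|g_S\|_2+D_t(g)\big)R.
$$

Here $\|g_S\|_2+D_t(g)=O_P(\sqrt s)=o_P(t\sqrt s)$. Subtracting and using Step C gives $(1-\omega)R\le(1+o_P(1))zr$. ∎

### A.4 Arbitrary noise

**Lemma 2.** *There is $C_1$ such that $\Lambda_T\le C_1T^2/b$ for all $b,T>0$ with $T^2\ge b\nu(b)$.*

**Proof.** By (2), for $k\ge0$ the fraction of indices with $2^kT<|\varepsilon_i|\le2^{k+1}T$ is at most $16\cdot4^kT^2/b^2$. Summing, the fraction with $T<|\varepsilon_i|\le m$ is at most $22m^2/b^2$.

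Fix $u\in\mathbb R^n$, and split $\mathcal L(\varepsilon)-\mathcal L(\varepsilon-u)$ into three sums.

The indices with $|\varepsilon_i|\le T$ contribute at most $\sqrt{U(T)}\|u\|_n\le T^2\|u\|_n/b$, by (3).

An index with $|\varepsilon_i|>T$ and $|u_i|\le|\varepsilon_i|/2$ satisfies $\ell(\varepsilon_i)-\ell(\varepsilon_i-u_i)\le C|u_i|T^3/\varepsilon_i^2$. By Cauchy–Schwarz, these indices contribute at most

$$
C\|u\|_n\Big(\sum_{k\ge0}\frac{T^2}{16^k}\cdot\frac{4^kT^2}{b^2}\Big)^{1/2}\le CT^2\|u\|_n/b.
$$

Suppose that $qn$ indices remain. They contribute at most $qT^2$. At least half of them have $\varepsilon_i^2>qb^2/44$, and all have $|u_i|>|\varepsilon_i|/2$. Thus $\|u\|_n^2\ge q^2b^2/352$, so $qT^2\le19T^2\|u\|_n/b$. ∎

**Proof of Theorem 1.** For the lower bound, put $b'=b/(2C_0)$, $\nu=\nu(b')$ and $M=\sqrt{b'\nu}$. Consider a global minimizer at any tuning. Since $\nu\le b$, we may assume $R\le rb$.

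If $T\le M$, Proposition 2(iii) with $m=M$ gives $\nu\le C_0\sqrt L\,R+\nu/2$. Since $r\sqrt L\to0$, this implies $R\ge\nu r$. If $T>M$, then $\sigma_T\ge3\nu/5$ by (2) and (3), and Proposition 1(i) gives $R\ge\nu r/2$.

For the upper bound, let $\delta_0$ be the value of $\delta$ in Proposition 3 for $\eta=1$. Put $b''=4C_1b$ and

$$
T=\max\Big\{\sqrt{b''\nu(b'')},\ \sqrt{2ab/\delta_0},\ a/\delta_0\Big\},\qquad z=\min\Big\{\frac{T^2}{2b},\,2T\Big\}.
$$

Lemma 2 applied with $b''$, together with (3), gives $2\Lambda_T\le z$. The other conditions of Proposition 3 hold by construction. Hence $R\le2zr$, and $z\le\max\{2C_1\nu(b''),2a/\delta_0\}$. ∎

**Proof of Corollary 2.** For any fixed $\delta$, the law of large numbers lets us take $a$ constant. Point (i) follows from Theorem 1 and (2).

In (ii), $\|\varepsilon\|_n\to\infty$. The upper bound follows from (3) and Proposition 3, with $z=(1+\eta)\|\varepsilon\|_n$ and $T=\max\{z,\sqrt{2bz}\}$.

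For the lower bound, the hypothesis gives $b/\|\varepsilon\|_n\to\infty$, so we may assume $R\le rb$. Fix $K\ge1$ and put $m=K\|\varepsilon\|_\infty$, so that $m^2/b=o_P(\|\varepsilon\|_n)$. If $T\le m$, Proposition 2(iii) gives $R\ge c\|\varepsilon\|_n/\sqrt L\ge\|\varepsilon\|_nr$. If $T>m$, then $\sigma_T\ge K\rho'(1/K)\|\varepsilon\|_n$. Apply Proposition 1(i), and let $K\to\infty$ and $\eta\to0$.

For the classical Lasso, $\psi$ is the identity and $\sigma_T$, $\Lambda_T$ are replaced by $\|\varepsilon\|_n$. The proof of Proposition 1 is unchanged. So are Steps A and D of Proposition 3, while Step B is unnecessary and Step C follows directly from Lemma 1. ∎

**Proof of Corollary 3.** We may take $a$ constant. With high probability, $U(m)\le2+km^2/n$ for all $m$. Hence $\nu(Cb)\le\sqrt2+Cbk/n$. For the stated outliers, $v=cbk/n$ satisfies $U(\sqrt{cbv})\ge v^2$, so $\nu(cb)\ge v$. Apply Theorem 1. ∎

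### A.5 Heavy-tailed noise

Let $\mu(dx)=c_fx^{-1-\alpha}dx$ on $(0,\infty)$, so that $A=\int\rho'^2d\mu$. The assumptions on $f$ imply $f(x)\le Cx^{-1-\alpha}$ for all $x>0$.

Let $T$ be deterministic, with $T\to\infty$ and $T^\alpha=o(n)$. For every measurable $h$ with $0\le h(x)\le\min(x^2,1)$,

$$
\frac{T^\alpha}n\sum_{i=1}^nh(|\varepsilon_i|/T)\ \to\ \int h\,d\mu\quad\text{in probability}.\tag{12}
$$

Indeed, the mean converges by dominated convergence, and the variance is $O(T^\alpha/n)$. In particular, $\sigma_T^2=(1+o_P(1))AT^{2-\alpha}$.

The next lemma shows that large changes of the residuals asymptotically gain no more per unit length than infinitesimal ones. This is why the constants in the two bounds agree.

**Lemma 3.** *For such $T$, we have $\Lambda_T^2\le(1+o_P(1))AT^{2-\alpha}$.*

**Proof.** For $x\ge0$ and $\theta>0$, define

$$
h_\theta(x)=\sup_{v\in\mathbb R}\Big\{\frac2\theta\big(\rho(x)-\rho(x-\theta v)\big)-v^2\Big\}.
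$$

*Step A — Reduction to one parameter.* Let $w\in\mathbb R^n$ satisfy $G:=n^{-1}\sum_i\{\rho(\varepsilon_i/T)-\rho(\varepsilon_i/T-w_i)\}>0$. Choose $\theta=\|w\|_n^2/G$ and $v_i=\operatorname{sign}(\varepsilon_i)w_i/\theta$. Then $n^{-1}\sum_ih_\theta(|\varepsilon_i|/T)\ge G^2/\|w\|_n^2$. Therefore

$$
\frac{\Lambda_T^2}{T^2}\le\sup_{\theta>0}\frac1n\sum_{i=1}^nh_\theta(|\varepsilon_i|/T).
$$

*Step B — Uniformity in $\theta$.* By (3), $0\le h_\theta(x)\le\min(x^2,1)$, and the supremum may be restricted to $|v|\le2$. Also $h_\theta\le2/\theta$. Hence $\theta\mapsto h_\theta(x)$ extends continuously to the compact interval $[0,\infty]$, with $h_0=\rho'^2$ and $h_\infty=0$.

Fix $\eta>0$. By dominated convergence, each $\theta_0\in[0,\infty]$ has a neighborhood $N$ with $\int\sup_{\theta\in N}h_\theta\,d\mu\le\int h_{\theta_0}d\mu+\eta$. Choose a finite subcover and apply (12) to each of these suprema. As $\eta$ is arbitrary,

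$$
T^{\alpha-2}\Lambda_T^2\le\sup_{\theta\in[0,\infty]}\int h_\theta\,d\mu+o_P(1).
$$

*Step C — The supremum is attained at $\theta=0$.* Since $\rho$ is even and nondecreasing on $[0,\infty)$, it suffices to consider $0\le\theta v\le x$ in the definition of $h_\theta$. For such $v$,

$$
\frac2\theta\big(\rho(x)-\rho(x-\theta v)\big)-v^2
=\frac2\theta\int_{x-\theta v}^x\Big(\rho'(y)-\frac{x-y}\theta\Big)dy
\le\frac2\theta\int_0^x\Big(\rho'(y)-\frac{x-y}\theta\Big)_+dy.
$$

The density of $\mu$ is decreasing. Exchanging the order of integration therefore gives

$$
\int h_\theta\,d\mu\le\int\frac2\theta\int_y^\infty\Big(\rho'(y)-\frac{x-y}\theta\Big)_+dx\ \mu(dy)=\int\rho'^2d\mu=A.\qquad∎
$$

Step C is similar in spirit to Loeper's comparison of the $H^{-1}$ and Wasserstein distances [9].

**Proof of Theorem 2.** Put $T_*=(Ab^2)^{1/(2+\alpha)}$. Then $T_*\to\infty$, $T_*^\alpha=o(n)$, and

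$$
\nu_*=T_*^2/b=\sqrt A\,T_*^{1-\alpha/2}.
$$

In particular, $\nu_*\to\infty$, $\nu_*=o(T_*)$ and $\nu_*=o(b)$. Fix a small $\eta>0$.

*Step A — Upper bound.* Take $T=(1+\eta)^3T_*$ and $z=(1+\eta)^2\sqrt A\,T^{1-\alpha/2}$. Lemma 3 gives $z\ge(1+\eta)\Lambda_T$ with high probability. Moreover,

$$
\frac{(1+\eta)zb}{T^2}=(1+\eta)^3\Big(\frac{T_*}T\Big)^{1+\alpha/2}\le1.
$$

The other conditions of Proposition 3 hold with high probability for a large constant $a$. Hence $\mathcal E\le(1+\eta)^6\nu_*r$.

*Step B — Small scales are excluded.* Consider a global minimizer, at any tuning, with $R\le\nu_*r$. For fixed $y_0\in(0,1)$, (12) gives $\sqrt{U(y_0T_*)}\ge cy_0^{1-\alpha/2}\nu_*$ with high probability. If $T\le y_0T_*$, Proposition 2(iii) with $m=y_0T_*$ yields

$$
cy_0^{1-\alpha/2}\le C_0\big(r\sqrt L+y_0^2\big).
$$

This is false when $y_0$ is a small constant and $n$ is large. Hence $T>y_0T_*$.

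*Step C — The remaining scales.* This step uses only stationarity, $F\le T^2$, $R\le\nu_*r$ and $T>y_0T_*$.

By (12), $\sigma_{yT_*}/\nu_*\to y^{1-\alpha/2}$ in probability for each $y>0$. By monotonicity, the convergence is uniform on compact subsets of $(0,\infty)$. In particular, $\sigma_T\ge\nu_*/K$ for a constant $K$. Propositions 1(ii) and 2(i) then give $(1-2\eta)\sigma_T\le T^2/b$.

Write $T=yT_*$. If $y\le1$, the last inequality gives $(1-3\eta)y^{1-\alpha/2}\le y^2$, so $y\ge1-3\eta$. In every case, therefore,

$$
\sigma_T\ge\sigma_{(1-3\eta)T_*}\ge(1-4\eta)\nu_*.
$$

Proposition 1(i) gives $R\ge(1-5\eta)\nu_*r$. Since $\eta$ is arbitrary, the theorem follows. ∎

**Proof of Corollary 1.** Here $b=st/\sqrt n=o(\sqrt n)$. By passing to subsequences, we may assume that $b$ is bounded or tends to infinity. If $b$ is bounded, the sparsity condition holds, and Theorem 1 with (2) gives $\mathcal E=O_P(r)=o_P(1)$. If $b\to\infty$, Theorem 2 applies, and

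$$
\nu_*r\asymp\big(s^{6-\alpha}(L/n)^4\big)^{1/(4+2\alpha)}.\qquad∎
$$

**Proof of Theorem 3.** Let $T_0=\tau_0^{-1/2}$. For $T\ge T_0$ we have $\mathbb E\sigma_T^2\ge c_1T^{2-\alpha}$, where $c_1>0$ depends on $f$ and $T_0$. Also $\operatorname{Var}(\sigma_T^2)\le T^2\,\mathbb E\sigma_T^2/n$.

Apply Chebyshev's inequality at the points $2^kT_0\le T_*$, $k\ge0$. The probabilities that $\sigma_T^2$ falls below half its mean sum to $O(T_*^\alpha/n)=o(1)$. By monotonicity, with high probability,

$$
\sigma_T\ge c_2T^{1-\alpha/2}\qquad\text{for all }T\in[T_0,T_*].
$$

Consider a stationary point with $F\le T^2$ and $R\le\nu_*r$. If $T_0\le T\le y_0T_*$, then $T^2/b\le\sqrt A\,y_0^{1+\alpha/2}T^{1-\alpha/2}$. For a small constant $y_0$, Proposition 2(ii) gives

$$
R\ge\frac{c_2T_0^{1-\alpha/2}}{2C_0\sqrt L}.
$$

If $T>y_0T_*$, Step C in the proof of Theorem 2, applied with $\eta/5$, gives $R\ge(1-\eta)\nu_*r$. ∎
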